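# Bayesian Optimization of Value-at-Risk: Logarithmic Budgets under Worst-Case Gaussian Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a risk measure $\rho[F(x,W)]$ over $K$ decisions when $W$ takes $L$ values. The function $F$ has a known Gaussian prior, arbitrary except that its variances are at most one. Cakmak, Astudillo, Frazier and Zhou proposed selecting the environment of each evaluation instead of evaluating all $L$. We determine how far this idea can go in the worst case over priors. For Value-at-Risk with uniform $W$, and with $K$, the risk level, the noise variance and a small target Bayes regret $\varepsilon$ all fixed, $\Theta(\log L)$ evaluations are necessary and sufficient. For large $L$, the coefficient of $\log L$ is exponential in $(\log K/\varepsilon)^2$, up to a logarithm in the exponent. The upper bound holds for every monetary risk measure and rests on a new Gaussian variance inequality. Randomly drawn environments can require $\Omega(L)$ evaluations, and for designs fixed in advance no single power of $\log L$ suffices at all accuracies.

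## 1 Introduction

Risk-averse Bayesian optimization (BO) seeks a decision $x$ minimizing $\rho[F(x,W)]$, where $F$ is an expensive simulator and $W$ is a random environment. If $W$ takes $L$ values, computing the objective once costs $L$ simulator calls. Cakmak et al. [1] avoid this cost by placing a Gaussian prior on $F$ and choosing one pair $(x,w)$ at a time with their $\rho$KG acquisition function. They argue that the advantage grows with $L$. For Value-at-Risk (VaR), they point out that one environment suffices when $F$ is known to be monotone in $w$.

We ask what remains of this advantage when the prior has no helpful structure. Subsampling $W$ is not an answer, since a single environment can determine VaR. Nor can the dependence on $L$ vanish. With $e^{O(r)}$ environments, VaR can imitate the length of an $r$-dimensional Gaussian vector, while each evaluation reveals only one coordinate. We show that this example has the worst possible dependence on $L$.

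Our contributions, for finite sets of decisions and environments and known priors with variances at most one, are as follows. Write $\kappa=(\log K/\varepsilon)^2$, and let $\sigma^2$ be the noise variance.

- For VaR with uniform $W$, small $\varepsilon$ and large $L$, we construct a prior on which every policy needs $e^{c\kappa}\log L$ evaluations to reach Bayes regret $\varepsilon$. This covers $\rho$KG and every possible improvement of it.
- For every monetary risk measure, every prior and $\varepsilon\le1/3$, we give a policy that needs at most $(1+\sigma^2)e^{C\kappa\log\kappa}\log L$ evaluations.
- We show that, for VaR, the logarithmic budget requires both selecting $w$ and selecting it sequentially.

Section 2 reviews earlier work and Section 3 defines the problem. Section 4 presents the variance inequality, Section 5 the policy, and Section 6 the lower bounds. Section 7 concludes. All proofs are in the supplement.

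## 2 Background

### 2.1 Bayesian optimization of risk measures

The closest guarantees we know are those of Nguyen et al. [2, 3] for confidence-bound algorithms for VaR and Conditional VaR (CVaR); see [4] for unknown hyperparameters. The bounds in [2, 3] depend on the maximum information gain of the kernel. For an independent prior this gain grows linearly until all $KL$ pairs have been evaluated. Uniformly over kernels, they therefore give no budget sublinear in $L$.

Our acquisition function resembles targeted variance reduction [5]. The potential used to analyze it is familiar from pivoted Cholesky methods [6].

### 2.2 Fluctuations of Gaussian functionals

Chatterjee [7] relates the variance of a Gaussian maximum to the overlap of the maximizers of two *highly correlated* copies of the field. We need a criterion for *independent* copies, and it must cover nonconvex functions such as VaR. De et al. [8] approximate a centered Gaussian maximum using few coordinates. Their error is proportional to the expected maximum, which can grow like $\sqrt{\log L}$.

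Our proof borrows several ideas. Controlling a Hessian by the Gaussian width of the gradients comes from Eldan [9]. Lemma 1 contains a standard case of the noncommutative Khintchine inequality [10]. Our elimination of tensor slots is inspired by pendant pairs of symmetric submodular functions [11], and inequality (3) is a variant of the operator form of weak monotonicity [12].

## 3 Problem setup

Let $|\mathcal X|=K\ge2$ and $|\mathcal W|=L\ge2$. An *admissible prior* is a Gaussian law for $(F(u))_{u\in\mathcal X\times\mathcal W}$ with any mean and any positive semidefinite covariance whose diagonal entries are at most one. Evaluating $u=(x,w)$ returns $F(u)$ plus independent $N(0,\sigma^2)$ noise, where $\sigma\ge0$.

A function $g$ on a Euclidean space is *monetary* if it is nondecreasing in each coordinate and $g(v+t\mathbf 1)=g(v)+t$. We assume that $\rho$ is a monetary function of $F(x,\cdot)\in\mathbb R^L$. This includes VaR and CVaR under any law of $W$. For uniform $W$, $\mathrm{VaR}_\alpha$ is the $\lceil\alpha L\rceil$-th smallest coordinate.

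A policy knows the prior and $\sigma$. It selects evaluations sequentially, possibly at random, and recommends a decision $\hat x$. Its Bayes regret is
$$\mathbb E\Big[\rho[F(\hat x,W)]-\min_x\rho[F(x,W)]\Big].$$
We write $\mathbb E_n$ and $\mathrm{Var}_n$ for posterior moments after $n$ evaluations. The letters $c,C$ denote positive absolute constants whose values may change.

## 4 The variance of the implied posterior

A monetary function of $F$ is a Lipschitz function of a standard Gaussian vector. The next result bounds its variance by a quantity that evaluations can reduce.

**Theorem 1.** *Let $Z,Z'$ be independent standard Gaussian vectors in $\mathbb R^r$. Let $f$ be Lipschitz, with gradient almost everywhere in a subset $\mathcal A$ of the unit ball. Put*
$$\omega=\mathbb E\sup_{a\in\mathcal A}\langle a,Z\rangle,\qquad q=\mathbb E\langle\nabla f(Z),\nabla f(Z')\rangle^2 .$$
*Then, for every integer $m\ge2$,*
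$$\mathrm{Var}\,f(Z)\le \frac1m+m^{Cm}\big[(1+\omega^2)q\big]^{1/4}.$$

Thus the variance vanishes whenever $(1+\omega^2)q\to0$. This threshold is sharp: $f(z)=|z|$ has $\omega^2\sim r$, $q=1/r$, and variance tending to $1/2$.

The idea is as follows. Small $q$ forces each Hermite coefficient of $f$ to have high effective rank in every slot. Small $\omega$ forces the smoothed Hessian of $f$ to have low effective rank. A tensor inequality shows that both can hold only if the coefficient is small.

## 5 A policy with a logarithmic budget

### 5.1 The acquisition function

Write $F(u)=\mu(u)+\langle b_u,Z\rangle$ with $Z$ standard Gaussian and $|b_u|\le1$. Let $\Lambda_n\preceq I$ be the posterior covariance of $Z$. Given a monetary $g$ on $\mathbb R^{KL}$, write $g(F)=f(Z)$ and $a=\nabla f(Z)$. To learn $g(F)$, we evaluate a maximizer of
$$A_n(u)=\mathbb E_n\big[(a^\top\Lambda_nb_u)^2\big].\tag{1}$$
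When $g$ is a VaR, $A_n(u)$ averages the squared posterior covariance between $u$ and the pair that attains the VaR.

**Proposition 1.** *For every admissible prior, monetary $g$ and integer $m\ge2$, rule (1) achieves $\mathbb E\,\mathrm{Var}_{N_0}\,g(F)\le2/m$ whenever $N_0\ge(1+\sigma^2)m^{Cm}\log(KL)$.*

### 5.2 Selecting the decision

For $S\subseteq\mathcal X$, the function $g_S(F)=\min_{x\in S}\rho[F(x,W)]$ is monetary. The policy splits the remaining decisions into two halves and runs (1) for $N_0$ steps on each half's $g_S$. It keeps the half with the smaller posterior mean, and repeats until one decision remains.

**Theorem 2.** *Let $0<\varepsilon\le1/3$. For every admissible prior and monetary $\rho$, this policy with a suitable $N_0$ has Bayes regret at most $\varepsilon$ and uses at most*
$$(1+\sigma^2)\,e^{C\kappa\log\kappa}\,\log L$$
*evaluations.*

Recommending the minimizer of the posterior expected risk, as in [1], can only lower the regret.

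## 6 Lower bounds

In this section $W$ is uniform, $\rho=\mathrm{VaR}_\alpha$ with $\alpha\in(0,1)$, and $\sigma\ge0$ is arbitrary.

**Theorem 3.** *There are absolute constants $c,\varepsilon_0>0$ with the following property. For $K\ge2$, $0<\varepsilon\le\varepsilon_0$ and $L\ge L_0(K,\varepsilon,\alpha)$, there is an admissible prior on which every policy using at most $e^{c\kappa}\log L$ evaluations has Bayes regret greater than $\varepsilon$.*

Weaker forms of access are much more expensive.

**Theorem 4.** *Let $K=2$.*

*(a) Suppose the environment of each evaluation is drawn independently and uniformly. There is an admissible prior on which every policy using at most $L/2$ evaluations has Bayes regret at least $1/6$.*

*(b) For every integer $p\ge1$ there is $\varepsilon_p>0$ such that the following holds for all large $L$. There is an admissible prior on which every design of at most $(\log L)^p$ pairs, chosen before any observation, has Bayes regret at least $\varepsilon_p$.*

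## 7 Conclusion

In the worst case over Gaussian priors, sequential selection of the environment reduces the cost of optimizing VaR to a fixed small regret from $L$ to $\log L$. No acquisition function improves this order.

A factor $\log\kappa$ remains between the exponents in Theorems 2 and 3. The hard priors are specially constructed, so particular kernels may be much easier. We count evaluations rather than computation, and we do not show that $\rho$KG attains the upper bound.

## Supplement: Proofs of theoretical results

### S1 A tensor inequality

Write $\|\cdot\|_p$ for Schatten norms. For a tensor $G\in(\mathbb R^r)^{\otimes k}$, let $\|G\|$ be its Euclidean norm. Given a set $S$ of slots, view $G$ as a matrix with rows indexed by the slots in $S$. Let $\|G\|_{p,S}$ be the Schatten norm of this matrix, and let $R_S$ be the matrix times its transpose. We abbreviate $\{j,o\}$ to $jo$. The partial trace over slot $o$ satisfies $\mathrm{tr}_oR_{jo}=R_j$.

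**Lemma 1.** *Let $z$ be a standard Gaussian vector, and let $(A_l)$ be a finite family of matrices indexed by integers.*

*(i) $\mathbb E\|\sum_l z_lA_l\|_4^4\le3\max\{\|\sum A_lA_l^\top\|_2^2,\ \|\sum A_l^\top A_l\|_2^2\}$.*

*(ii) For matrix-valued $X(z)$, the projection $\Pi X=\sum_l z_l\,\mathbb E[z_lX]$ has norm at most $3^{1/4}$ with respect to $(\mathbb E\|X\|_{4/3}^{4/3})^{3/4}$.*

*(iii) If $\|A_l\|_\infty\le2^l$ for all $l$, then $\|\sum A_l\|_4^4\le C\sum4^l\|A_l\|_2^2$.*

*Proof.* (i) Wick's formula gives the two displayed terms plus $\sum_{l,l'}\mathrm{tr}[(A_lA_{l'}^\top)^2]$. This is at most $\sum\|A_lA_{l'}^\top\|_2^2=\|\sum A_l^\top A_l\|_2^2$.

(ii) For $A_l=\mathbb E[z_lX]$, Bessel's inequality gives $\sum A_lA_l^\top\preceq\mathbb E XX^\top$, and likewise for the transposes. By (i) and Jensen's inequality, $\mathbb E\|\Pi X\|_4^4\le3\mathbb E\|X\|_4^4$. Since $\Pi$ is self-adjoint, duality gives the claim.

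(iii) Put $h_l=\|A_l\|_2$ and expand the fourth power as a trace. By Hölder's inequality, a term with sorted indices $l_1\ge\dots\ge l_4$ is at most $h_{l_1}h_{l_2}2^{l_3+l_4}$. The total is at most
$$C\sum_{l_1\ge l_2}2^{l_2-l_1}(2^{l_1}h_{l_1})(2^{l_2}h_{l_2})\le C\sum_l4^lh_l^2.\qquad\square$$

**Lemma 2.** *Let $G$ have order $k\ge3$. Fix a slot $o$, and suppose $\|G\|_{4,j}\le1$ for all $j\ne o$. Then $G=\sum_{i\ne o}G^i$, where*
$$\|G^i\|_{4,j}\le Ck^2\quad\text{and}\quad\|G^i\|_{4,jo}\le Ck^2\qquad\text{for all } j\notin\{i,o\}.$$

*Proof. Step 1: operator norms.* Suppose instead that $\|G\|_{\infty,j}\le t$ for all $j\ne o$. We construct a decomposition with
$$\|G^i\|_{\infty,j},\ \|G^i\|_{\infty,jo}\le kt\quad(j\notin\{i,o\}),\qquad\|G^i\|\le k\|G\|.\tag{2}$$
Let $P_i$ be the spectral projector of $R_{io}$ onto $(t^2,\infty)$, acting on slots $i$ and $o$. Put $H^i=P_iG$. Since $t^2P_i\preceq R_{io}$, we have $\mathrm{tr}_oP_i\preceq R_i/t^2\preceq I$.

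Fix $j\notin\{i,o\}$. As $P_i$ does not act on slot $j$, we have $\|H^i\|_{\infty,j}\le t$.

To bound $\|H^i\|_{\infty,jo}$, take a unit tensor $X=\sum_l x_l\otimes e_l$ on slots $j,o$, where $(e_l)$ is the standard basis of slot $o$. Take also a unit tensor $Y$ on the remaining slots. Then
$$\langle H^i,X\otimes Y\rangle=\sum_l\langle G,x_l\otimes P_i(e_l\otimes Y)\rangle\le t\sum_l|x_l|\,\|P_i(e_l\otimes Y)\|\le t.\tag{3}$$
The last step is Cauchy–Schwarz, using $\sum|x_l|^2=1$ and
$$\sum_l\|P_i(e_l\otimes Y)\|^2=\langle Y,(\mathrm{tr}_oP_i\otimes I)Y\rangle\le1.$$
Thus $\|H^i\|_{\infty,jo}\le t$.

Next, the Gram matrix of $G-H^j$ on $jo$ is bounded by both $t^2I$ and $R_{jo}$. Taking a partial trace in the second bound shows that $\|G-H^j\|_{\infty,j}\le t$, and the first gives $\|G-H^j\|_{\infty,jo}\le t$.

For each $j\ne o$, the remainder
$$G-\sum_{i\ne o}H^i=(G-H^j)-\sum_{i\notin\{j,o\}}H^i$$
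therefore has both norms at most $(k-1)t$. Its Euclidean norm is at most $(k-1)\|G\|$. Adding it to any one $H^i$ gives (2).

*Step 2: dyadic decomposition.* Return to the hypothesis of the lemma. For $l\in\mathbb Z$, let $Q_l$ be the product over $j\ne o$ of the spectral projectors of $R_j$ onto $[0,4^l]$. The factors act on different slots, so the $Q_l$ are increasing orthogonal projectors.

The tensors $G_l=(Q_l-Q_{l-1})G$ sum to $G$, and only finitely many are nonzero. They satisfy $\|G_l\|_{\infty,j}\le2^{l+1}$ for $j\ne o$. Counting eigenvalues with multiplicity,
$$\|G_l\|^2\le\|(I-Q_{l-1})G\|^2\le\sum_{j\ne o}\ \sum_{\lambda\in\mathrm{spec}R_j,\ \lambda>4^{l-1}}\lambda .$$
Hence $\sum_l4^l\|G_l\|^2\le\frac{16}3\sum_{j\ne o}\mathrm{tr}R_j^2\le6k$.

Apply Step 1 to each $G_l$ and set $G^i=\sum_lG^i_l$. Lemma 1(iii), applied to $G_l^i/(2k)$, bounds the fourth power of each required norm by $Ck^5$. $\square$

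For a tensor $T$, let $T[i,j]$ be the random matrix obtained by contracting all slots except $i,j$ with independent standard Gaussian vectors. Define
$$\nu(T)=\Big(\sum_{i<j}\mathbb E\|T[i,j]\|_{4/3}^{4/3}\Big)^{3/4}.$$

**Lemma 3.** *For tensors $T,G$ of order $k\ge2$ and any slot $o$,*
$$\langle T,G\rangle\le k^{Ck}\,\nu(T)\max_{j\ne o}\|G\|_{4,j}.$$

*Proof.* Let $c_k$ be the best constant. Hölder's inequality gives $c_2\le1$. For $k\ge3$, normalize the maximum to one and decompose $G$ by Lemma 2. Let $T(z)$ and $G^i(z)$ denote contraction of slot $o$ with a standard Gaussian $z$. Then
$$\langle T,G^i\rangle=\mathbb E\langle T(z),G^i(z)\rangle,\qquad\mathbb E\,\nu(T(z))^{4/3}\le\nu(T)^{4/3}.$$
For $j\notin\{i,o\}$, Lemma 1(i) gives
$$\mathbb E\|G^i(z)\|_{4,j}^4\le3\max\{\|G^i\|_{4,j}^4,\|G^i\|_{4,jo}^4\}\le Ck^8 .$$
Apply the induction hypothesis to $T(z)$ and $G^i(z)$, with $i$ as the exceptional slot. Hölder's inequality yields $\langle T,G^i\rangle\le c_{k-1}\nu(T)(Ck^9)^{1/4}$. Summing over $i$ gives $c_k\le Ck^4c_{k-1}$. $\square$

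### S2 Proof of Theorem 1

Let $D_k$ be the $k$-th derivative at zero of $y\mapsto\mathbb Ef(y+Z)$. It is a symmetric tensor, and we write $R^{(k)}$ for its Gram matrix on one slot. The Hermite expansions of $f$ and $\nabla f$ give
$$\mathrm{Var}f=\sum_{k\ge1}\frac{\|D_k\|^2}{k!},\qquad\Gamma:=\mathbb E\,\nabla f\nabla f^\top=\sum_{k\ge1}\frac{R^{(k)}}{(k-1)!}.$$
Here $\mathrm{tr}\,\Gamma\le1$ and $\mathrm{tr}\,\Gamma^2=q\le1$. So the terms with $k>m$ contribute at most $1/m$ to the variance, and $\|D_1\|^2\le\sqrt q$. Since $0\preceq R^{(k)}\preceq(k-1)!\,\Gamma$, every slot $j$ satisfies
$$\|D_k\|_{4,j}\le\sqrt{(k-1)!}\;q^{1/4}.\tag{4}$$

Fix $k\ge2$. Put $\theta^2=1/(2k)$, $\tau^2=1-(k-2)\theta^2\ge1/2$, and $h(y)=\mathbb Ef(y+\tau Z)$. Gaussian integration by parts gives
$$\nabla^2h(y)=\tau^{-1}\mathbb E[\nabla f(y+\tau Z)Z^\top].$$
For orthogonal $O$, we have $\langle O,\nabla^2h\rangle=\tau^{-1}\mathbb E\langle\nabla f,OZ\rangle\le\omega/\tau$. Hence $\|\nabla^2h\|_1\le\omega/\tau$. Bessel's inequality gives $\|\nabla^2h\|_2\le1/\tau$. By Hölder's inequality, $\|\nabla^2h\|_{4/3}\le\sqrt{2\omega}$ everywhere.

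Let $X=\nabla^2h(\theta(z_3+\dots+z_k))$ for independent standard Gaussian vectors $z_3,\dots,z_k$. Apply $\Pi$ in each of these variables. By integration by parts, the result is $\theta^{k-2}D_k[1,2]$. Lemma 1(ii), Fubini's theorem and symmetry now give
$$\nu(D_k)\le k^{3/2}(3^{1/4}/\theta)^{k-2}\sqrt{2\omega}.\tag{5}$$
Lemma 3 with $T=G=D_k$, together with (4) and (5), yields $\|D_k\|^2\le k^{Ck}(\omega^2q)^{1/4}$. Summing over $2\le k\le m$ completes the proof. $\square$

### S3 Proofs of the upper bounds

*Proof of Proposition 1.* Since $g$ is monetary, $f(z+v)-f(z)\le\max_u\langle b_u,v\rangle$ for all $z,v$. Thus $f$ is Lipschitz, and its gradient lies in $\mathrm{conv}\{b_u\}$ wherever it exists. It exists at $Z$ almost surely, and hence also under almost every posterior.

Apply Theorem 1 to $y\mapsto f(\mathbb E_nZ+\Lambda_n^{1/2}y)$. Its gradients lie in $\mathrm{conv}\{\Lambda_n^{1/2}b_u\}$, so $\omega^2\le2\log(KL)$. If $a'$ is an independent posterior copy of $a$, the corresponding value of $q$ is
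$$q_n=\mathbb E_n(a^\top\Lambda_na')^2\le\max_uA_n(u).$$
The inequality holds because $b\mapsto\mathbb E_n(a^\top\Lambda_nb)^2$ is convex and $a'\in\mathrm{conv}\{b_u\}$.

If $u$ is evaluated next, the Gaussian update gives
$$a^\top\Lambda_na-a^\top\Lambda_{n+1}a=\frac{(a^\top\Lambda_nb_u)^2}{b_u^\top\Lambda_nb_u+\sigma^2}\ge\frac{(a^\top\Lambda_nb_u)^2}{1+\sigma^2},$$
where $0/0=0$. Take expectations and sum over $n$. Since $|a|\le1$, we obtain $\sum_{n<N_0}\mathbb Eq_n\le1+\sigma^2$.

Expected posterior variance is nonincreasing in $n$. Theorem 1 and Jensen's inequality therefore give
$$\mathbb E\,\mathrm{Var}_{N_0}\,g(F)\le\frac1m+m^{Cm}\left[\frac{(1+2\log(KL))(1+\sigma^2)}{N_0}\right]^{1/4},$$
which implies the claim. $\square$

*Proof of Theorem 2.* There are at most $d=\lceil\log_2K\rceil$ rounds. Take $m=\lceil4d^2/\varepsilon^2\rceil\le C\kappa$ and the smallest $N_0$ allowed by Proposition 1.

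Every posterior is an admissible prior, so the proposition applies conditionally in each round. Let $g_1,g_2$ be the optimal values of the two halves, and $\hat g_1,\hat g_2$ their posterior means at the end of the round. Then $\mathbb E(g_i-\hat g_i)^2\le2/m$. The expected increase in the optimal value of the remaining set is
$$\mathbb E[\min(\hat g_1,\hat g_2)-\min(g_1,g_2)]\le\mathbb E\max_i|g_i-\hat g_i|\le2/\sqrt m .$$
The regret is therefore at most $2d/\sqrt m\le\varepsilon$. The budget is at most $2dN_0$, which has the stated form because $\kappa\ge4$ and $\log K\le\sqrt\kappa$. $\square$

### S4 Proofs of the lower bounds

A policy can simulate noise, so we take $\sigma=0$.

**Reduction to maxima.** Suppose each decision $x$ has a family of at most $(1-\alpha)L$ variables, with maximum $V_x$. All the variables are jointly Gaussian with variances at most one.

Set $F(x,w)=-B$ on $\lceil\alpha L\rceil-1$ environments. Fill the other environments with the negatives of the family's variables, repeating them as needed. Then
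$$0\le\mathrm{VaR}_\alpha[F(x,W)]+V_x\le(V_x-B)_+ .$$
As $B\to\infty$, the Bayes regret converges, uniformly over policies, to the regret of maximizing $V_x$. It suffices to prove strict lower bounds for that problem.

**Lemma 4.** *(i) There are sets $\mathcal N_r$ of at most $e^{Cr}$ unit vectors in $\mathbb R^r$ such that $\mathbb E\big|\max_{a\in\mathcal N_r}\langle a,Z\rangle-|Z|/2\big|\to0$ as $r\to\infty$.*

*(ii) Let $\mathsf m(j)$ be the expected maximum of $j$ independent standard normals. For $j'\ge j\ge1$,*
$$\mathsf m(j')-\mathsf m(j)\ge \frac{c\log(j'/j)}{\sqrt{1+\log j'}}.$$

*Proof.* (i) A coordinate of a uniform unit vector has density proportional to $(1-t^2)^{(r-3)/2}$. Its upper tail $\pi$ therefore satisfies $\pi(1/2)\ge e^{-Cr}$ and
$$\pi(t+s)\le e^{-(r-3)s/4}\pi(t)\qquad(t\ge1/4,\ s\ge0).$$
Draw $\lceil1/\pi(1/2)\rceil$ independent uniform unit vectors. Their largest inner product with a fixed unit vector exceeds $1/2+s$ with probability at most $2e^{-(r-3)s/4}$. For $s\le1/4$, it is below $1/2-s$ with probability at most $\exp(-e^{(r-3)s/4})$.

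Taking $s=r^{-3/4}$ shows that the expected error in (i), averaged over the random set, is $O(r^{-1/4})$. Some realization does at least as well.

(ii) Let $\Phi$ and $\phi$ be the normal distribution function and density. The maximum has the law of $\psi(\log j-\log E)$, where $E$ is standard exponential and $\psi(t)=\Phi^{-1}(\exp(-e^{-t}))$ is increasing. For $t\ge0$, the Mills ratio bounds give
$$\psi'(t)\ge\frac{\Phi(\psi)(1-\Phi(\psi))}{\phi(\psi)}\ge\frac c{1+|\psi|}\ge\frac c{\sqrt{1+t}}.$$
Couple the two maxima through $E$ and restrict to the event $E\in[1/e,1]$. $\square$

*Proof of Theorem 3.* We choose an integer $M$ and $\delta\in(0,1)$ below, independently of $L$. Give each decision $2M$ independent standard Gaussian *blocks* $Z_{x,b}\in\mathbb R^r$. Its family consists of the variables $\langle a,Z_{x,b}\rangle$ with $a\in\mathcal N_r$ and $b\le2M$. For large $L$, this family fits with $r=\lfloor c_1\log L\rfloor$, where $c_1$ is absolute.

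Put $\ell=\lfloor\delta r\rfloor$, and consider a policy making at most $M\ell$ evaluations. In each block, orthonormalize the queried directions in order, and complete them to a basis when the policy stops. By rotation invariance, the coordinates $\zeta_{x,b,l}$ in these bases form an independent standard Gaussian array. The first $j$ evaluations of a block read at most its first $j$ coordinates.

For each block, define
$$Y'=\frac1{\sqrt{2r}}\sum_{l\le\ell}(\zeta_l^2-1),\qquad Y''=\frac1{\sqrt{2r}}\sum_{l>\ell}(\zeta_l^2-1).$$
These variables are bounded in $L^2$ and converge in law to $N(0,\delta)$ and $N(0,1-\delta)$. Also,
$$\frac{|Z|^2-r}{2\sqrt r}-(|Z|-\sqrt r)=\frac{(|Z|-\sqrt r)^2}{2\sqrt r}\to0\quad\text{in }L^1.$$
With Lemma 4(i), this gives, in $L^1$ and uniformly over policies,
$$V_x=\frac{\sqrt r}2+\frac1{2\sqrt2}\max_b(Y'_{x,b}+Y''_{x,b})+o(1).$$

Reveal the first $\ell$ coordinates of every block for free. *Open* a block, revealing it entirely, when it receives more than $\ell$ evaluations. At most $M$ blocks are opened in this way. After the recommendation, open all blocks of $\hat x$, and then further blocks until exactly $3M$ are open.

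Each block is opened without knowledge of its $Y''$, so these $3M$ values of $Y''$ are i.i.d. Bounding $Y'$ by its maximum over all blocks gives
$$\mathbb E\max_b(Y'_{\hat x,b}+Y''_{\hat x,b})\le\sqrt\delta\,\mathsf m(2KM)+\mathsf m(3M)+o(1).$$
The expected maximum of $Y'+Y''$ over all blocks tends to $\mathsf m(2KM)$. Hence the regret is at least
$$\frac{\mathsf m(2KM)-\mathsf m(3M)-\sqrt\delta\,\mathsf m(2KM)}{2\sqrt2}-o(1).$$

Let $\beta=\log(2KM)$. Since $\log(2K/3)\ge\frac25\log K$, Lemma 4(ii) gives
$$\mathsf m(2KM)-\mathsf m(3M)\ge c_2\log K/\sqrt\beta$$
for an absolute $c_2\le1$. Also, $\mathsf m(2KM)\le\sqrt{2\beta}$. With $\sqrt\delta=c_2/(6\beta)$, the regret exceeds $c_2\log K/(6\sqrt\beta)$ for large $L$. This is at least $\varepsilon$ when $\beta\le c_3\kappa$, where $c_3=c_2^2/36$.

Take $M=\lfloor e^{c_3\kappa}/(2K)\rfloor$. We have $\log K=\varepsilon\sqrt\kappa$ and $\kappa\ge(\log2/\varepsilon_0)^2$. For small $\varepsilon_0$, it follows that $M\ge e^{c_3\kappa/2}$, and then that $M\ell\ge e^{c_3\kappa/4}\log L$ for large $L$. $\square$

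*Proof of Theorem 4(a).* Let $F(2,\cdot)=0$. For decision 1, assign $-B$ to $\lceil\alpha L\rceil-1$ environments, a standard normal $\xi$ to one environment, and $B$ to the rest. Its VaR tends to $\xi$ in $L^1$ as $B\to\infty$.

With probability at least $1/2$, independently of $\xi$, the special environment is never drawn. On this event, either recommendation has limiting expected regret $\mathbb E\xi_+=1/\sqrt{2\pi}$. Finally, $1/(2\sqrt{2\pi})>1/6$. $\square$

*Proof of Theorem 4(b).* Put $k=p+1$, $r=\lfloor\log_2((1-\alpha)L)\rfloor$, $D=\binom rk$ and $\gamma=(8k)^{-2}$. For large $L$, we have $D\ge2(\log L)^p$.

For $s\in\{\pm1\}^r$, define the unit vector $\chi(s)=D^{-1/2}(\prod_{i\in S}s_i)_{|S|=k}$. With independent standard Gaussians $z\in\mathbb R^r$, $J\in\mathbb R^D$ and $\xi\in\mathbb R$, let
$$V_1=\frac12\max_s\Big[\frac{\langle s,z\rangle}{\sqrt r}+\gamma\langle\chi(s),J\rangle\Big],\qquad V_2=\mathbb EV_1+\xi .$$

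Let $s^*$ be the maximizer and $\Delta=\{i:s_i^*\ne\mathrm{sign}\,z_i\}$. Comparing $s^*$ with $\mathrm{sign}\,z$ gives
$$\mathbb E\sum_{i\in\Delta}|z_i|\le\frac{\gamma\sqrt r}2\,\mathbb E\max_s\langle\chi(s),J\rangle\le\gamma r.$$
Splitting according to whether $|z_i|\le\sqrt\gamma$ yields $\mathbb E|\Delta|/r\le2\sqrt\gamma=1/(4k)$. Therefore $h(z)=\mathbb E[\chi(s^*)\mid z]$ satisfies
$$\mathbb E|h|\ge\mathbb E\langle\chi(s^*),\chi(\mathrm{sign}\,z)\rangle\ge1-2k\,\mathbb E|\Delta|/r\ge1/2 .$$
Symmetry under coordinate sign changes makes $\mathbb Ehh^\top$ diagonal. Symmetry under permutations then makes it a multiple of the identity.

Condition on the design. It reveals at most $\xi$ and $\mathcal G=\sigma(z,PJ)$, where $P$ is a fixed orthogonal projector of rank at most $D/2$. Put $U=V_1-\mathbb EV_1$ and $\hat U=\mathbb E[U\mid\mathcal G]$. Since $\nabla_JV_1=\gamma\chi(s^*)/2$, integration by parts and the inequalities of Bessel and Jensen give
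$$\mathbb E(U-\hat U)^2\ge\frac{\gamma^2}4\,\mathbb E|(I-P)h|^2\ge\frac{\gamma^2}{32}.$$

Let $\Psi(t)=\mathbb E\max(t,\xi)$, so that $\Psi''=\phi$. The regret is at least $\mathbb E[\Psi(U)-\Psi(\hat U)]$. By Taylor's formula, for any $R>0$ this is at least
$$\frac{\phi(R)}2\,\mathbb E\big[(U-\hat U)^2\,\mathbf 1\{|U|,|\hat U|\le R\}\big]\ge\frac{\phi(R)}2\Big(\frac{\gamma^2}{32}-\frac C{R^2}\Big).$$
The last step uses $\mathbb E\hat U^4\le\mathbb EU^4\le C$, which follows from Gaussian concentration. A large $R$, depending only on $p$, makes the bound positive. Take $\varepsilon_p$ to be half of it. $\square$
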